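# Sparse Weighted Euclidean Superimposed Codes from Group Codes: The Exact Exponent for Fixed K

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dai and Milenkovic constructed binary weighted Euclidean superimposed codes (WESCs) of length $m$ and weight $w=m/s$ from Reed–Solomon codes. Their codes separate integer combinations of $K$ codewords and have normalized exponent $\log N/(w\log s)\to 1/(2K)$. We ask how large this exponent can be when the underlying code is an arbitrary linear code, or more generally a group code. For fixed $K$ and fixed distance $0<d\le1$, as $s,w\to\infty$, the answer is exactly $(1-d^2 2^{-J})/J$, where $J=\lfloor\log_2 2K\rfloor$. When $w$ is large and $s$ exceeds a large power of $w$, explicit codes approach this value and can be decoded up to radius $d/2$ in time polynomial in $m$. In the same range, explicit nonlinear subcodes approach the exponent $(4-d^2)/16$ for every fixed $K$. This exceeds the limit for group codes whenever $K\ge32$.

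## I. INTRODUCTION

A superimposed code lets one identify a few codewords from their superposition. The superposition is a Boolean sum in the work of Kautz and Singleton [2], and a real sum in that of Ericson and Györfi [3]. Dai and Milenkovic [4] allowed bounded integer coefficients and obtained weighted Euclidean superimposed codes (WESCs). These are compressed sensing matrices for integer signals, with a guaranteed Euclidean distance $d$ between the measurements of any two $K$-sparse signals.

In [1], the same authors studied binary WESCs of length $m$ whose $N$ codewords have only $w=m/s$ nonzero entries. They showed that the *normalized exponent* $\log N/(w\log s)$ can approach $1/(2K)$, and they reached this value with an extension of DeVore's matrices [5]. Their construction replaces each symbol of a linear code by an indicator vector. Its analysis uses only the correlations between pairs of codewords.

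This leaves open the cause of the decay in $K$. It could come from the analysis, from the choice of code, or from linearity itself. We therefore ask: *what is the largest exponent of a sparse WESC obtained from a linear code?*

We answer this for every fixed $K$ and $d$, as $s,w\to\infty$, and for codes over arbitrary finite groups. The optimal exponent is a step function of order $1/\log K$, which changes only when $K$ reaches a power of two. For $s$ at least a large power of $w$, we approach it explicitly and give a decoder for all noise of norm less than $d/2$. In the same range, we remove the decay in $K$ by keeping only the codewords indexed by an explicit curve.

Some earlier results are close to ours. Without linearity, explicitness or a distance requirement, the best exponent of codes of this block form lies between $K/(2K-1)$ and $(K+1)/(2K)$, when $w\to\infty$ and then $s\to\infty$ [6]. For linear codes, the best bound we know how to extract from the literature comes from the entropy inequality of Brakensiek, Chen, Dhar and Zhang [8] for subspace designs [7]. It gives $(1-d^2/(2K))/\log_2 2K$ (Remark 2). We show that this is optimal when $K$ is a power of two, and we improve it to the optimum for every other $K$. Our converse adapts the cube configurations that limit the list recovery of linear codes [9], [10]. A related independence problem arises in tabulation hashing [11].

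Our lower bound uses parity moments of a set of messages. The key step, Lemma 3, is a case of the tensor product theorem for filtered spaces [13], [14], which we prove by Kempf's method [12]. The decoder uses the interpolation step of Guruswami and Wang [16] with a different analysis, because signed coefficients can cancel the symbols of a codeword. Restricting messages to a subspace-evasive set is an idea from list decoding [16], [17]; see [18], [19] for recent explicit evasive sets and list-recoverable codes. The direct route from list recovery to distinct sums needs output lists shorter than twice the input lists, and we do not use that route.

Section II contains the definitions and results. Section III determines the exponent, and Section IV analyzes the constructions. Section V lists open questions.

## II. DEFINITIONS AND MAIN RESULTS

### A. Sparse WESCs and Group WESCs

Throughout, the integers $K,t\ge1$ and the real number $0<d\le1$ are fixed. Let $B_t=\{\pm1,\dots,\pm t\}$. A *signal* is a vector with at most $K$ nonzero entries, all in $B_t$.

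*Definition 1 ([1]):* A matrix $\mathbf C\in\mathbb R^{m\times N}$ with unit columns is a WESC with parameters $(N,m,K,d,B_t)$ if $\|\mathbf C\mathbf b_1-\mathbf C\mathbf b_2\|_2\ge d$ for all distinct signals $\mathbf b_1,\mathbf b_2$.

Let $m=ws$, and split the coordinates into $w$ blocks of length $s$. Let $G$ be an alphabet with $|G|\le s$, identified with a set of positions in a block. For $c\in G^w$, let $\mathbf a(c)\in\{0,1\}^m$ have its ones in the positions $(j,c_j)$, $1\le j\le w$. The *image* of a code in $G^w$ is the matrix with columns $\mathbf a(c)/\sqrt w$. It is a regular sparse code in the sense of [1].

*Definition 2:* A *group WESC* is a WESC that is the image of a subgroup of $G^w$, where $G$ is a finite group, not necessarily abelian, with $|G|\le s$. The largest size of a group WESC is denoted by $N_s^{\rm grp}(m,K,d,B_t)$.

The matrices of [1] are group WESCs. There $w=p$ is prime, and a codeword lists the values on $\mathbb F_p$ of a tuple of polynomials of degree at most $r$. Their normalized exponent is $(r+1)/p$.

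*Remark 1:* For infinitely many $p$, no analysis can raise the exponent of those matrices to $1/K$. Let $K$ be a proper divisor of $p-1$, let $\mu\le\mathbb F_p^*$ have order $K$, and let $\omega\in\mathbb F_p^*\setminus\mu$. Consider the tuples $(P_u,0,\dots,0)$ with
$$P_u(x)=u+u^{-1}\omega x^{(p-1)/K}.$$
For $x\ne0$ put $y=\omega x^{(p-1)/K}$. The map $u\mapsto y/u$ sends $\mu$ onto $\omega\mu$ and preserves $P_u(x)=u+y/u$. Hence the sums of the codewords indexed by $\mu$ and by $\omega\mu$ differ only in the block $x=0$, and their squared distance is $2K/p$. For $p>2K/d^2$, the WESC property thus forces $r+1\le(p-1)/K$.

### B. The Exponent of Group WESCs

Define
$$J=\lfloor\log_2 2K\rfloor,\qquad \varphi(i)=\frac{1-d^2 2^{-i}}{i}\quad(i=1,2,\dots).$$
The function $\varphi$ is decreasing, since $\varphi(i+1)<\varphi(i)$ is equivalent to $d^2(i+2)<2^{i+1}$.

*Theorem 1:* As $s\to\infty$ and $w=m/s\to\infty$, at any relative speed,
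$$\frac{\log N_s^{\rm grp}(m,K,d,B_t)}{m}=\frac{\log s}{s}\big(\varphi(J)+o(1)\big).$$

The theorem follows from a sufficient condition for distance $d$ (Lemma 2) and a converse (Theorem 2). The condition involves two notions, the first of which is standard [7], [20].

*Definition 3:* Linear maps $\pi_1,\dots,\pi_w$ on a finite vector space $\mathcal X$ form a *$(k,\rho)$-design* if every subspace $U\le\mathcal X$ of dimension at most $k$ satisfies
$$\sum_{j=1}^w\dim(U\cap\ker\pi_j)\le\rho w\dim U. \tag{1}$$
The field is $\mathbb F_2$ unless another one is named.

We encode $x\in\mathcal X$ as $(\pi_1x,\dots,\pi_wx)$, and speak of the image of a set of messages accordingly.

*Definition 4:* The *order* of a nonempty set $S\subseteq\mathcal X$ is the least degree of a polynomial function $P:\mathcal X\to\mathbb F_2$ with $\sum_{x\in S}P(x)=1$. We write $S_j$ for the set of symbols that have an odd number of preimages in $S$ under $\pi_j$.

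*Lemma 1:* A set $S$ of order $i$ has at least $2^i$ elements. If $|S|\le k$ and the $\pi_j$ form a $(k,\rho)$-design, then
$$\sum_{j=1}^w|S_j|\ge2^i(1-i\rho)\,w.$$
In particular, the sum is at least $d^2w$ if $\rho\le\varphi(i_0)$ for some $i_0\ge\max(i,1)$.

*Lemma 2:* Let $i\ge1$, and let the $\pi_j$ form a $(2K,\varphi(i))$-design with values in a space of at most $s$ elements. Suppose that every nonempty subset of $\mathcal M\subseteq\mathcal X$ of size at most $2K$ has order at most $i$. Then the image of $\mathcal M$ is a WESC with parameters $(|\mathcal M|,m,K,d,B_t)$, for every $t$.

*Theorem 2:* As $s,w\to\infty$, every group WESC satisfies $\log N\le(\varphi(J)+o(1))\,w\log s$. This holds even if the distance condition is imposed only on signals with entries in $\{0,1\}$.

*Remark 2:* Let $X$ be uniform on a set of $k$ messages of a $(k,\rho)$-design. By [8, Thm. 1.8], $\sum_jH(X\mid\pi_jX)\le\rho w\log_2k$, with entropies in bits. So on average at least $k(1-\rho\log_2k)$ of the messages have a symbol shared with no other. This yields the exponent quoted in the introduction. The table compares the exponents in the limit $d\to0$.

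| $K$ | [1] | from [8] | Theorem 1 | Theorem 4 (nonlinear) |
|---|---|---|---|---|
| 3 | 0.167 | 0.387 | 0.500 | 0.250 |
| 7 | 0.071 | 0.263 | 0.333 | 0.250 |
| 31 | 0.016 | 0.168 | 0.200 | 0.250 |
| 1000 | 0.0005 | 0.091 | 0.100 | 0.250 |

### C. Deterministic Constructions

We call a code *explicit* if the support of a codeword can be computed from its index deterministically, in time polynomial in $w\log s$. For our codes this is polylogarithmic in $N$. All implied constants, including degrees of polynomial running times, may depend on $K,d,t$ and $\varepsilon$.

We change the construction of [1] in two ways. The field has characteristic two, and the polynomials are folded [15] instead of interleaved. Given $0<\varepsilon<\rho<1$, let $q$ be the least power of two exceeding $w\log_2s$, and let $\gamma$ generate $\mathbb F_q^*$. Put
$$l=\lfloor\log_qs\rfloor,\qquad L=\Big\lceil\frac{2(K+4)}{\varepsilon}\Big\rceil,\qquad D=\Big\lfloor\frac{\varepsilon wl}{2}\Big\rfloor,$$
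$$n=\lfloor\rho w(l-L-2K)\rfloor-D.$$
Let $\mathcal X_\rho$ be the space of polynomials over $\mathbb F_q$ of degree less than $n$. With $\alpha_j=\gamma^{(j-1)l}$, define
$$\pi_jf=\big(f(\alpha_j),f(\alpha_j\gamma),\dots,f(\alpha_j\gamma^{l-1})\big)\in\mathbb F_q^l. \tag{2}$$

*Theorem 3:* Let $\rho=\varphi(J)$ and $0<\varepsilon<\rho$. There is a constant $C$ such that, for $w\ge C$ and $s\ge w^C$, the image $\mathbf C$ of $\mathcal X_\rho$ has the following properties.

1) (distance) It is an explicit group WESC with parameters $(q^n,m,K,d,B_t)$.

2) (rate) Its normalized exponent is at least $\varphi(J)-\varepsilon$.

3) (decoding) A deterministic algorithm recovers every signal $\mathbf b$ from $\mathbf C\mathbf b+\mathbf e$ whenever $\|\mathbf e\|_2<d/2$. It uses $m\,(w\log s)^{O(1)}$ arithmetic operations and comparisons.

To pass the limit of Theorem 1, we discard codewords. Put $k=2K$, $\beta=(2k^3)^k+1$ and $\nu=\lfloor\frac12\log_2|\mathcal X_\rho|\rfloor$. Write $\mathbb F_{2^\nu}=\mathbb F_2(\theta)$, and identify $\mathbb F_{2^\nu}^2$ with an $\mathbb F_2$-subspace of $\mathcal X_\rho$. Let $Z$ consist of the roots in $\mathbb F_{2^\nu}$ of the polynomials $P(\theta,X)$, where $0\ne P\in\mathbb F_2[T,X]$, $\deg_TP<\beta^k$ and $\deg_XP<\beta$. Define
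$$g(X)=\sum_{a=0}^{k-1}\theta^{\beta^a}X^a,\qquad \mathcal M_\rho=\{(x,g(x)):x\in\mathbb F_{2^\nu}\setminus Z\}.$$

*Theorem 4:* Let $0<\varepsilon<\varphi(3)$. There is a constant $C$ such that the following hold for $w\ge C$ and $s\ge w^C$.

1) The image of $\mathcal M_{\varphi(2)}$ is an explicit WESC with normalized exponent at least $(4-d^2)/16-\varepsilon$.

2) The image of $\mathcal M_{\varphi(3)}$ is an explicit WESC with normalized exponent at least $(8-d^2)/48-\varepsilon$. It can be decoded as in Theorem 3.

Since $\varphi(J)<1/J$, the limiting value in part 1 exceeds the group code exponent for $K\ge32$. The one in part 2 does so for $K\ge64$.

*Remark 3:* For all $k$, $R\in(0,1)$ and $\varepsilon>0$, there are explicit $\mathbb F_2$-linear codes of rate $R$ over a constant alphabet whose coordinates form a $(k,R+\varepsilon)$-design [20, Thm. 1.1]. Using them in place of (2) gives the same distances and exponents with constant $s$. Our decoder does not apply to that variant.

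## III. ON THE CODE EXPONENT

### A. Proof of Theorem 1

The upper bound is Theorem 2. For the lower bound we use the known fact that random linear maps form designs (see [20, Thm. 2.6]), whose short proof we include.

Put $k=2K$, $\rho=\varphi(J)$ and $l=\lfloor\log_2s\rfloor$. Fix $0<\varepsilon<\rho$, and let $n=\lfloor(\rho-\varepsilon)wl\rfloor$. Choose linear maps $\pi_j:\mathbb F_2^n\to\mathbb F_2^l$ uniformly and independently.

Let $U$ have dimension $1\le u\le k$. It has at most $2^{ka}$ subspaces of dimension $a$, so
$$\Pr[\dim(U\cap\ker\pi_j)=a]\le2^{-(l-k)a}.$$
For $l>k$, the subspace $U$ therefore violates (1) with probability at most $(k+1)^w2^{-(l-k)\rho wu}$. There are at most $2^{nu}$ choices of $U$. The total failure probability is thus at most
$$\sum_{u\ge1}\big((k+1)2^{k-\varepsilon l}\big)^{wu},$$
which is less than one for large $s$. Hence a $(2K,\varphi(J))$-design exists.

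By Lemma 1, every nonempty set of at most $2K$ messages has order at most $J$. Lemma 2 with $\mathcal M=\mathbb F_2^n$ now gives a group WESC with $2^n$ codewords. Its normalized exponent tends to $\varphi(J)-\varepsilon$, and $\varepsilon$ is arbitrary. ∎

### B. Proofs of Lemmas 1 and 2

By (1), a nonzero vector is annihilated by at most $\rho w$ of the maps. We need the corresponding statement for tensors.

*Lemma 3:* Let $V_1,\dots,V_w$ be subspaces of a finite vector space $W$, with $\sum_j\dim(U\cap V_j)\le\rho w\dim U$ for all $U\le W$. Let $i\ge1$ and $0\ne M\in W^{\otimes i}$. Then $M$ maps to zero in $(W/V_j)^{\otimes i}$ for at most $i\rho w$ indices $j$.

*Proof:* See Appendix A.

*Proof of Lemma 1:* On any set of two or more points, some affine function equals one on a nonempty subset of at most half the points. Repeating this, we find at most $\log_2|S|$ affine functions whose product equals one at exactly one point of $S$. Hence $2^i\le|S|$.

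If $i=0$, then $|S|$ is odd, so every $S_j$ is nonempty and the bound holds. Let $i\ge1$. Put $W=\operatorname{span}S$, $V_j=W\cap\ker\pi_j$ and
$$M=\sum_{x\in S}x^{\otimes i}\in W^{\otimes i}.$$
Some product of $i$ linear forms sums to one over $S$, so $M\ne0$. The image of $M$ under $\pi_j^{\otimes i}$ is $\sum_{\sigma\in S_j}\sigma^{\otimes i}$. Since $\dim W\le k$, Lemma 3 shows that $S_j\ne\emptyset$ for at least $(1-i\rho)w$ indices $j$.

For every polynomial $P$ of degree less than $i$,
$$\sum_{\sigma\in S_j}P(\sigma)=\sum_{x\in S}P(\pi_jx)=0.$$
A nonempty $S_j$ therefore has order at least $i$, and so at least $2^i$ elements. This proves the bound.

Finally, $\rho\le\varphi(i_0)\le\varphi(i)$ gives $2^i(1-i\rho)\ge d^2$. For $i=0$ the same inequality holds because $d\le1$. ∎

*Proof of Lemma 2:* Let $\mathbf A=\sqrt w\,\mathbf C$ be the binary matrix of the code, with columns indexed by $\mathcal M$. It suffices to show that $\|\mathbf A\mathbf b\|_2^2\ge d^2w$ for every nonzero integer vector $\mathbf b$ with at most $2K$ nonzero entries.

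Dividing $\mathbf b$ by the greatest common divisor of its entries does not increase this norm. So we may assume that $S=\{x:b_x\text{ is odd}\}$ is nonempty. For $\sigma\in S_j$, the entry $(j,\sigma)$ of $\mathbf A\mathbf b$ is an odd integer. By Lemma 1,
$$\|\mathbf A\mathbf b\|_2^2\ge\sum_j|S_j|\ge d^2w.\qquad∎$$

### C. Proof of Theorem 2

Let $\mathcal G\le G^w$ be the underlying group, so that $|\mathcal G|=N$. Put $H=\log s$, and let $u$ be the largest integer with $N>s^uH^w$. Then
$$\frac{\log N}{w\log s}\le\frac{u+1}{w}+\frac{\log H}{\log s}=\frac uw+o(1). \tag{3}$$
We may therefore assume $u\ge1$.

Choose sets $T_1,\dots,T_J$ of at most $u$ blocks each, whose union has $\min(w,Ju)$ blocks. Let $\mathcal G_a$ consist of the words of $\mathcal G$ that equal the identity on $T_a$. Then $|\mathcal G_a|\ge N/s^u>H^w$.

As long as the projection of $\mathcal G_a$ to some block has between $2$ and $H$ elements, replace $\mathcal G_a$ by the kernel of that projection. This happens at most $w$ times, so $\mathcal G_a$ stays nontrivial. At the end, each projection of $\mathcal G_a$ is trivial or has more than $H$ elements. In particular $|\mathcal G_a|>H$.

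Choose $h_a\in\mathcal G_a$ uniformly and independently. For $\delta\in\{0,1\}^J$ let $h^\delta=h_1^{\delta_1}\cdots h_J^{\delta_J}$, and put
$$\mathbf z=\sum_\delta(-1)^{\delta_1+\dots+\delta_J}\,\mathbf a(h^\delta).$$
If some $\mathcal G_a$ is trivial on a block, the terms of $\mathbf z$ cancel there in pairs, by flipping $\delta_a$. At most $\max(w-Ju,0)$ blocks remain.

Consider a remaining block $j$, and vectors $\delta,\delta'$ with $\delta_a\ne\delta_a'$. Given the other factors, the equation $h_j^\delta=h_j^{\delta'}$ determines the $j$th symbol of $h_a$. It therefore has probability less than $1/H$. So with probability at least $1-4^J/H$, all $2^J$ symbols differ and the block contributes $2^J$ to $\|\mathbf z\|_2^2$. The contribution never exceeds $4^J$. Hence
$$\mathbb E\|\mathbf z\|_2^2\le\max(w-Ju,0)\,\big(2^J+16^J/H\big).$$

By the same argument, the $2^J$ words $h^\delta$ are distinct with probability at least $1-4^J/H$. In that event, $\mathbf z/\sqrt w$ is the difference of the sums of two disjoint sets of $2^{J-1}\le K$ codewords. Hence
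$$\mathbb E\|\mathbf z\|_2^2\ge(1-4^J/H)\,d^2w.$$
Since $H\to\infty$, the two estimates give $1-Ju/w\ge d^22^{-J}-o(1)$. Thus $u/w\le\varphi(J)+o(1)$, and (3) completes the proof. ∎

## IV. PROOFS OF THEOREMS 3 AND 4

### A. Distance and Rate

We first note that a direct sum $(\pi_j\oplus\pi_j')$ of two $(k,\rho)$-designs, over any field, is a $(k,\rho)$-design. Indeed, let $U_1$ be the intersection of $U$ with the first summand, and $U_2$ its projection to the second. Then $\dim U=\dim U_1+\dim U_2$, and
$$\dim\big(U\cap\ker(\pi_j\oplus\pi_j')\big)\le\dim(U_1\cap\ker\pi_j)+\dim(U_2\cap\ker\pi_j').$$

We use the following theorem of Guruswami and Kopparty [7]. Let $\gamma$ generate $\mathbb F_q^*$. Let $\pi_j$ evaluate polynomials of degree less than $n'<q$ at $\alpha_j,\dots,\alpha_j\gamma^{l'-1}$, all $wl'$ points being distinct and nonzero. Then every $\mathbb F_q$-subspace $U$ of dimension $u\le l'$ satisfies
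$$\sum_j\dim_{\mathbb F_q}(U\cap\ker\pi_j)\le\frac{u(n'-1)}{l'-u+1}.$$
So these maps form a $(2K,\rho)$-design over $\mathbb F_q$ whenever $1\le n'\le\rho w(l'-2K)$.

They also form one over $\mathbb F_2$. To see this, send $f$ to the tuple $(f^\tau)_\tau$, where $\tau$ runs over $\operatorname{Gal}(\mathbb F_q/\mathbb F_2)$ and acts on coefficients. Since $\mathbb F_q\otimes_{\mathbb F_2}\mathbb F_q\cong\prod_\tau\mathbb F_q$, this takes $\mathbb F_2$-independent polynomials to $\mathbb F_q$-independent tuples. If $\pi_jf=0$, then $f^\tau$ lies in the $j$th kernel of the design built from $\tau(\gamma)$ and the $\tau(\alpha_j)$. Given an $\mathbb F_2$-subspace $U$, apply (1) to the $\mathbb F_q$-span of its tuples, in the direct sum of these designs. This yields (1) for $U$.

Since $q\le2w\log_2s$, we can make $l$ as large as we wish by increasing $C$. Also $wl<q$, so the points in (2) are distinct. The maps (2) are therefore a $(2K,\rho)$-design. For large $C$,
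$$\frac{\log|\mathcal X_\rho|}{w\log s}\ge\frac{n}{w(l+1)}\ge\rho-\varepsilon. \tag{4}$$
The field and $\gamma$ can be found in time polynomial in $q$. Together with Lemmas 1 and 2, this proves parts 1 and 2 of Theorem 3.

For Theorem 4 we need the following evasiveness property. Its proof is the classical annihilating polynomial argument, as in [21].

*Lemma 4:* If $\nu\ge\beta^k$, then any $r$ distinct points of $\mathcal M_\rho$, with $1\le r\le 2K$, have rank greater than $r/2$ over $\mathbb F_2$.

*Proof:* See Appendix B.

Write such points as the columns of a binary matrix $\mathbf X$. If $\mathbf X\mathbf X^{\mathsf T}=0$, the row space is self-orthogonal and has dimension at most $r/2$. So $\mathbf X\mathbf X^{\mathsf T}\ne0$, which means that a product of two coordinates sums to one over the points. Hence *every nonempty subset of $\mathcal M_\rho$ of size at most $2K$ has order at most two*. Lemma 2 with $i=2$ now applies to both codes of Theorem 4, because $\varphi(3)<\varphi(2)$.

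For $\nu\ge\beta^k$, the polynomials $P(\theta,X)$ that define $Z$ are nonzero. Their number and degrees are bounded in terms of $K$, and hence so is $|Z|$. Thus $\log_2|\mathcal M_\rho|\ge\frac12\log_2|\mathcal X_\rho|-2$ for large $C$. By (4), the normalized exponent is at least $\rho/2-\varepsilon$. This gives the stated values, since
$$\frac{\varphi(2)}2=\frac{4-d^2}{16},\qquad\frac{\varphi(3)}2=\frac{8-d^2}{48}.$$
In characteristic two, constructing $\mathbb F_{2^\nu}$ [22] and finding roots [23] take deterministic polynomial time. So $Z$ can be listed and skipped, and the codes are explicit.

### B. Decoding

Let $(\mathcal M,\rho)$ be $(\mathcal X_{\varphi(J)},\varphi(J))$ or $(\mathcal M_{\varphi(3)},\varphi(3))$. After scaling by $\sqrt w$, the input is
$$\mathbf z=\mathbf A\mathbf b+\mathbf e',\qquad\|\mathbf e'\|_2^2<d^2w/4.$$

*Step 1.* Let $E$ be the set of positions $(j,\sigma)$, $\sigma\in\mathbb F_q^l$, with $|z_{j,\sigma}|\ge1/4$. At most $Kw$ of them lie in the support of $\mathbf A\mathbf b$, and fewer than $4w$ lie outside it. So $|E|\le(K+4)w$.

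*Step 2.* For polynomials $A_0,\dots,A_L$ over $\mathbb F_q$ of degree at most $D$, define $Q_j:\mathbb F_q^l\to\mathbb F_q^{l-L}$ by
$$(Q_j\sigma)_i=\sum_{a=0}^LA_a(\alpha_j\gamma^i)\,\sigma_{i+a},\qquad0\le i<l-L.$$
Find such polynomials, not all zero, with $Q_j\sigma=0$ for all $(j,\sigma)\in E$. They exist because this homogeneous linear system has $(L+1)(D+1)>(K+4)wl$ unknowns and at most $(K+4)wl$ equations.

*Step 3.* Compute the kernel on $\mathcal X_\rho$ of the operator
$$Qf=\sum_{a=0}^LA_a(X)f(\gamma^aX).$$
Try all signals $\mathbf b'$ supported on $\mathcal M\cap\ker Q$, and output one with $\|\mathbf z-\mathbf A\mathbf b'\|_2^2<d^2w/4$.

We first bound the running time. Let $e=\max_a\deg A_a$, and let $c_a$ be the coefficient of $X^e$ in $A_a$. If $f\in\ker Q$ has degree $i$, then the coefficient of $X^{e+i}$ in $Qf$ gives $\sum_ac_a\gamma^{ia}=0$. The powers $\gamma^i$, $i<n$, are distinct, so at most $L$ degrees occur. Hence $|\ker Q|\le q^L$. Step 3 therefore tries at most $(2tq^L+1)^K=(w\log s)^{O(1)}$ signals.

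By the distance property, no signal other than $\mathbf b$ passes the test. It remains to prove that *every message in the support of $\mathbf b$ lies in $\ker Q$*.

Suppose not. Among the messages $f$ in the support with $Qf\ne0$, let $S$ consist of those for which $b_f$ has the least 2-adic valuation, say $v$.

Let $\mathcal X'$ be the space of polynomials of degree less than $n+D$, and let $\pi_j'$ evaluate them at $\alpha_j\gamma^i$ for $0\le i<l-L$. Since $n+D\le\rho w(l-L-2K)$, these maps form a $(2K,\rho)$-design, and so do the maps $\pi_j\oplus\pi_j'$. By construction,
$$\pi_j'(Qf)=Q_j(\pi_jf). \tag{5}$$

Consider the doubled set
$$S'=\{(f,0):f\in S\}\cup\{(f,Qf):f\in S\}\subseteq\mathcal X_\rho\oplus\mathcal X'.$$
It has $2|S|\le2K$ elements, so its order is at most $J$.

If $\mathcal M=\mathcal M_{\varphi(3)}$, its order is also at most three. Indeed, choose an $\mathbb F_2$-linear form $\ell$ for which $\{f\in S:\ell(Qf)=1\}$ is nonempty. Some polynomial $P$ of degree at most two sums to one over this subset of $\mathcal M$. Then $(f,f')\mapsto P(f)\ell(f')$ sums to one over $S'$.

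In both cases Lemma 1 gives $\sum_j|S'_j|\ge d^2w$. By (5), a message $f\in S$ with $\pi_jf=\sigma$ produces the two symbols $(\sigma,0)$ and $(\sigma,Q_j\sigma)$, which cancel when $Q_j\sigma=0$. Therefore $|S_j'|=2|F_j|$, where
$$F_j=\{\sigma\in S_j:Q_j\sigma\ne0\}.$$
It follows that $\sum_j|F_j|\ge d^2w/2$.

Let $\sigma\in F_j$. By (5), every message with $j$th symbol $\sigma$ lies outside $\ker Q$. The entry $(\mathbf A\mathbf b)_{j,\sigma}$ is thus an odd multiple of $2^v$, and has absolute value at least one. But $(j,\sigma)\notin E$ by Step 2, so $|e'_{j,\sigma}|>3/4$. Summing over these positions,
$$\|\mathbf e'\|_2^2>\frac9{16}\cdot\frac{d^2w}{2}>\frac{d^2w}{4}.$$
This contradiction completes the proofs of Theorems 3 and 4. ∎

## V. CONCLUSION

For fixed $K$ and $s,w\to\infty$, sparse WESCs from group codes have normalized exponent exactly $\varphi(\lfloor\log_22K\rfloor)$. Linearity therefore forces a decay of order $1/\log K$, and no more. When $s$ is at least a large power of $w$, folded polynomials approach this exponent with polynomial-time decoding up to radius $d/2$, and explicit nonlinear subcodes have an exponent that does not decay with $K$.

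Two questions remain open. Our lower bound uses characteristic two, and we do not know whether codes over fields of odd order have the same exponent for every $K$. Also, the exponent of Theorem 4 is at most $1/4$, while the unrestricted benchmark of [6] is about $1/2$. We have not closed that gap explicitly.

## APPENDIX

### A. Proof of Lemma 3

Consider a basis $e_1,\dots,e_r$ of $W$ with real weights $\lambda_1,\dots,\lambda_r$. Call the weights *admissible* if every term $e_{a_1}\otimes\dots\otimes e_{a_i}$ with a nonzero coefficient in $M$ satisfies
$$\lambda_{a_1}+\dots+\lambda_{a_i}\ge1.$$
For each basis, the admissible weights form a nonempty closed convex set. There are finitely many bases, so we may choose a basis and admissible weights that minimize $\Lambda=\sum_a\lambda_a^2$. Since $M\ne0$, we have $\Lambda>0$. All weights are nonnegative, because a negative weight could be replaced by zero.

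For $|\eta|<1/i$, the weights $(1-i\eta)\lambda_a+\eta$ are also admissible. The derivative of their sum of squares must vanish at $\eta=0$, which gives
$$\sum_a\lambda_a=i\Lambda. \tag{6}$$

Put $W_x=\operatorname{span}\{e_a:\lambda_a\ge x\}$. Admissibility says that
$$M\in\sum_{x_1+\dots+x_i\ge1}W_{x_1}\otimes\dots\otimes W_{x_i}.$$
It therefore depends only on the chain $(W_x)$, and so does $\Lambda$.

Let $j$ be an index for which $M$ maps to zero in $(W/V_j)^{\otimes i}$. We can change the basis, keeping the chain and the weights, so that $V_j=\operatorname{span}\{e_a:a\in I\}$ for some set $I$. To do so, move up the chain. At each step, first add vectors that complete a basis of $W_x\cap V_j$, and then complete a basis of $W_x$.

In the new basis, every term of $M$ contains a factor indexed by $I$. So the indicator vector $\mathbf 1_I$ is admissible. As $\lambda$ is the point of least norm in the convex set of admissible weights, $\langle\lambda,\mathbf 1_I-\lambda\rangle\ge0$. Thus
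$$\Lambda\le\sum_{a\in I}\lambda_a=\int_0^\infty\dim(W_x\cap V_j)\,dx.$$
If there are $w_0$ such indices $j$, then summing and using the hypothesis and (6) gives
$$w_0\Lambda\le\rho w\int_0^\infty\dim W_x\,dx=\rho w\sum_a\lambda_a=i\rho w\Lambda.$$
Hence $w_0\le i\rho w$. ∎

### B. Proof of Lemma 4

Suppose that the points $(x_i,g(x_i))$, $1\le i\le r$, have rank at most $r/2$. Put $e=\lceil r/2\rceil$. Then there is a binary $e\times r$ matrix $\mathbf R$ of rank $e$ that annihilates both $(x_i)_i$ and $(g(x_i))_i$.

The first condition expresses the $x_i$ as $\mathbb F_2$-linear forms in $r-e$ parameters $\xi$ from $\mathbb F_{2^\nu}$. The second reads $\mathbf R\mathbf V\mathbf c=0$, where $c_a=\theta^{\beta^a}$ and $\mathbf V=(x_i^a)$ is the $r\times k$ Vandermonde matrix. The $x_i$ are distinct and $r\le k$, so $\mathbf R\mathbf V$ has rank $e$.

Choose a nonzero $e\times e$ minor $\Delta(\xi)$ of $\mathbf R\mathbf V$. Cramer's rule expresses $e$ of the $c_a$ in terms of $\xi$ and the other $k-e$ coefficients. The number of parameters is
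$$(r-e)+(k-e)\le k.$$
Hence the $k+1$ elements $c_0,\dots,c_{k-1},x_1$ are the values of rational functions $P_0/\Delta,\dots,P_k/\Delta$ at a point where $\Delta\ne0$. Here $\Delta$ and the $P_a$ are polynomials over $\mathbb F_2$ in at most $k$ variables, of degree at most $e(k-1)+1\le k^2$.

Consider the $\beta^{k+1}$ products
$$\prod_{a=0}^kP_a^{u_a}\Delta^{\beta-1-u_a},\qquad0\le u_a<\beta.$$
Each has degree less than $2k^3\beta$. They therefore lie in a space of dimension at most $(2k^3\beta)^k<\beta^{k+1}$, and are linearly dependent over $\mathbb F_2$. Evaluating a dependency and dividing by $\Delta^{(k+1)(\beta-1)}$, we obtain a nonzero $\Psi\in\mathbb F_2[Y_0,\dots,Y_{k-1},X]$, of degree less than $\beta$ in each variable, with
$$\Psi(c_0,\dots,c_{k-1},x_1)=0.$$

The substitution $Y_a=T^{\beta^a}$ keeps the monomials of $\Psi$ distinct. It gives a nonzero $P\in\mathbb F_2[T,X]$ with $\deg_TP<\beta^k$, $\deg_XP<\beta$ and $P(\theta,x_1)=0$. So $x_1\in Z$, contrary to the definition of $\mathcal M_\rho$. ∎

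## REFERENCES

[1] W. Dai and O. Milenkovic, "Sparse weighted Euclidean superimposed coding for integer compressed sensing," in *Proc. CISS*, 2008.

[2] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inform. Theory*, vol. 10, 1964.

[3] T. Ericson and L. Györfi, "Superimposed codes in $\mathbf R^n$," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

[4] W. Dai and O. Milenkovic, "Weighted superimposed codes and constrained integer compressed sensing," arXiv:0806.2682.

[5] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[6] A. D'yachkov, N. Polyanskii, I. Vorobyev, and V. Shchukin, "Separable codes for the symmetric multiple-access channel," arXiv:1701.06085.

[7] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, 2016.

[8] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities," arXiv:2510.13775.

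[9] Y. Chen and Z. Zhang, "Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds," in *Proc. STOC*, 2025.

[10] R. Li and N. Shagrithaya, "Near-optimal list-recovery of linear code families," in *Proc. RANDOM*, 2025.

[11] T. Q. Klassen and P. Woelfel, "Independence of tabulation-based hash classes," arXiv:1112.3323.

[12] G. Kempf, "Instability in invariant theory," *Ann. of Math.*, vol. 108, 1978.

[13] G. Faltings and G. Wüstholz, "Diophantine approximations on projective spaces," *Invent. Math.*, vol. 116, 1994.

[14] B. Totaro, "Tensor products in $p$-adic Hodge theory," *Duke Math. J.*, vol. 83, 1996.

[15] V. Guruswami and A. Rudra, "Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[16] V. Guruswami and C. Wang, "Linear-algebraic list decoding for variants of Reed–Solomon codes," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

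[17] Z. Dvir and S. Lovett, "Subspace evasive sets," in *Proc. STOC*, 2012.

[18] J. Brakensiek, Y. Chen, M. Cheraghchi, R. Goyal, V. Guruswami, A. Putterman, and Z. Zhang, "Explicit subspace evasive sets via subspace designs," arXiv:2611.14909.

[19] "Explicit list-recoverable codes with nearly optimal list size at capacity," arXiv:2612.22665.

[20] R. Goyal, V. Guruswami, and J.-T. Hsieh, "Explicit constant-alphabet subspace design codes," arXiv:2604.15218.

[21] V. Strassen, "Polynomials with rational coefficients which are hard to compute," *SIAM J. Comput.*, vol. 3, 1974.

[22] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.

[23] E. R. Berlekamp, "Factoring polynomials over large finite fields," *Math. Comp.*, vol. 24, 1970.
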